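# Spacings of Singular Values as a Test for Signal Modes of Independent Strengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sengupta and Mitra suggested that level spacings might reveal which singular values of a noisy matrix belong to the signal. We prove a form of this suggestion for matrices of bounded aspect ratio. The signal has arbitrary singular vectors, and its singular values are independent draws from an arbitrary law. The noise contains a white Gaussian part and has second moments comparable to that part, which allows Gaussian noise with any well-conditioned correlations. On a stretch holding a fixed fraction of the spectrum, the spacing ratios tend to the Wigner–Dyson law if and only if almost all right singular vectors lose their overlap with every individual signal vector. We also label each singular value from the next $n$ spacings, with no knowledge of the noise. The labels separate overlaps above $n^{-c}$ from overlaps below $n^{-1/c}$, for an absolute $c>0$, apart from an expected fraction $O((\log n)^{-1/4})$ of the spectrum.

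---

A singular value decomposition (SVD) returns as many modes as the data matrix has columns, and one must decide which of them mean anything. A common method is to fit the density of singular values. Sengupta and Mitra [1] showed how heterogeneous and correlated noise changes this density, so the fit needs a model of the noise. They remarked that the spacings between singular values, being universal, might serve as a diagnostic instead.

Such a diagnostic needs two facts. Modes scrambled by noise must show Wigner–Dyson spacings, and modes that retain a trace of one signal vector must fail to show them. The second is delicate, because a mode may retain a small overlap while its nearest spacings look almost exactly like noise. Here we prove both.

The closest earlier work concerns the Rosenzweig–Porter model [2], a diagonal $q\times q$ matrix of bounded norm plus white Hermitian noise of variance $t/q$. Wigner–Dyson statistics hold for $t\ge q^{-1+\varepsilon}$ if the diagonal has a regular local density [3]. In the complex case they hold for $t\gg(\log q)^{1+\varepsilon}/q$ if the diagonal is sufficiently rigid [4]. These results hold at fixed energy, whereas ours are averaged along the spectrum. Poisson statistics for $t\le q^{-1-\varepsilon}$, and the eigenvectors on both sides, are treated in [5]; see also [6]. For complex white noise, the crossover two-point function was computed in [7] and mesoscopic fluctuations in [8]. To our knowledge, an equivalence that covers the crossover, real data, irregular spectra and correlated noise is not in the literature.

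We consider real ($\beta=1$) or complex ($\beta=2$) matrices of size $p\times q$,

$$Y=M+N,\qquad M=\sum_{j=1}^q m_j\,a_jb_j^\dagger,\qquad q\le p\le\kappa q. \tag{1}$$

The $a_j$ and the $b_j$ are arbitrary deterministic orthonormal families. We make two assumptions.

**(S)** The $m_j$ are independent, with a common law $\nu$ on $[0,\infty)$. The law is arbitrary. An atom at zero gives a signal of reduced rank.

**(N)** $N=\sigma Z+N'$ with $\sigma>0$, where the real coordinates of $Z$ are independent standard normals. The objects $Z$, $N'$, $(m_j)$ are independent, and $\mathbb E|a^\dagger N'b|^2\le\kappa\sigma^2$ for all unit vectors $a,b$.

Condition (N) allows every centred Gaussian noise whose covariance has condition number at most $\kappa/2$. This includes well-conditioned covariances of the form $C_{ij}D_{ab}$ studied in [1].

Let $s_1<\dots<s_q$ be the singular values of $Y$, called *levels*. Let $u_i,v_i$ be the left and right singular vectors, and put $g_i=s_{i+1}-s_i$. We measure the signal content of mode $i$ by

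$$\omega_i=\max_jP_{ij},\qquad P_{ij}=|v_i^\dagger b_j|^2 .$$

A *spacing statistic* is a bounded Lipschitz function $F$ of finitely many logarithmic gap ratios,

$$F_i=F\big(\log(g_{i+1}/g_i),\dots,\log(g_{i+r}/g_{i+r-1})\big),$$

with $F_i=0$ where undefined. Write $\langle F\rangle_\beta$ for the limit of its mean over the eigenvalues of a large Gaussian orthogonal ($\beta=1$) or unitary ($\beta=2$) matrix.

**Theorem 1.** *Fix $\kappa$ and $\beta$. Take any sequence of models (1) satisfying (S) and (N), with $q\to\infty$ and all other parameters free to vary. Let $\mathcal I\subset\{1,\dots,q-1\}$ be a possibly random set of consecutive indices, with $|\mathcal I|/q$ bounded below by a positive constant. The following are equivalent, the limits being in probability.*

*(a) $|\mathcal I|^{-1}\sum_{i\in\mathcal I}F_i\to\langle F\rangle_\beta$ for every spacing statistic $F$.*

*(b) $|\mathcal I|^{-1}\sum_{i\in\mathcal I}\omega_i\to0$.*

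*(c) $|\mathcal I|^{-1}\sum_{i\in\mathcal I}\min(1,g_i/\sigma)\to0$.*

To label single modes we use a variant of the Dyson–Mehta statistic [9], which measures distance from an arithmetic progression:

$$\rho_\ell(i,\Delta)=\ell^{-3/2}\sum_{k=1}^{\ell}\Big|\frac{s_{i+k}-s_i}{\Delta}-k\Big|,\qquad \rho_\ell(i)=\min\Big(1,\inf_{\Delta>0}\rho_\ell(i,\Delta)\Big). \tag{2}$$

For $i\le q-n$, let $Q_n(i)$ be the mean of $\rho_\ell(i)$ over the powers of two $\ell\in[\sqrt n,n]$. Label $i$ *signal* if $Q_n(i)>(\log n)^{-1/4}$, and *noise* otherwise. The label depends only on the ratios of $n$ consecutive gaps.

**Theorem 2.** *Let $c_0=10^{-3}$. In model (1), under (S) and (N), for every $n\ge4$,*

$$\mathbb E\,\#\{i\text{ labelled noise}:\omega_i\ge n^{-c_0}\}+\mathbb E\,\#\{i\text{ labelled signal}:\omega_i\le n^{-1/c_0}\}\le\frac{Cq}{(\log n)^{1/4}}, \tag{3}$$

*where $C$ depends only on $\kappa$.*

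Some assumption such as (S) is necessary. If $M$ is itself a Gaussian matrix and $\sigma$ is tiny, then (a) holds and (b) fails.

From now on $\sigma=1$. Constants $C,c>0$ depend only on $\kappa$, and on $F$ where it occurs. A *cell* is an interval $[k,k+1)$ with $k$ an integer. Let $\mathcal D_L$ be the set of $i$ for which the cell of $s_i$ contains at least $L$ levels. We treat sparse and crowded levels separately.

**Case 1) Sparse levels.**

Here we use (S), the independence of the noise and its second moments. The starting point is borrowed from localization theory [10]: the self-energy of a mode is independent of the strength of that mode, and it obeys a weak-type bound.

Let

$$H=\begin{pmatrix}0&Y\\Y^\dagger&0\end{pmatrix},\qquad \tau=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad N_{jj}=a_j^\dagger Nb_j .$$

Split off the plane spanned by $(a_j,0)$ and $(0,b_j)$. Let $H^{(j)}$ be the compression of $H$ to its complement, and $W_j$ the off-diagonal block. The Schur complement of $H-z$ on the plane is $m_j\tau-z-\Sigma_j(z)$, where

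$$\Sigma_j(z)=W_j^\dagger(H^{(j)}-z)^{-1}W_j-\begin{pmatrix}0&N_{jj}\\ \overline{N_{jj}}&0\end{pmatrix}$$

is independent of $m_j$. The entries of the first term are Cauchy transforms of measures of total variation at most $\|W_j\|_F^2$, and $\mathbb E\|W_j\|_F^2\le Cq$.

The nontangential maximal function of the Cauchy transform of a finite measure $\mu$ exceeds $\lambda$ on a set of length at most $C\|\mu\|/\lambda$ [11]. Therefore

$$\Omega_j(\lambda)=\Big\{x:\sup_{|\mathrm{Re}\,z-x|\le \mathrm{Im}\,z}\|\Sigma_j(z)\|>\lambda+|N_{jj}|\Big\}\quad\text{satisfies}\quad\mathbb E|\Omega_j(\lambda)|\le\frac{Cq}{\lambda}. \tag{4}$$

For $A\ge1$, define the deterministic set

$$\mathcal E_A=\{x:\ q\,\nu([x-t,x+t])>At\ \text{ for some }t\ge1\}.$$

By Vitali's covering lemma it meets at most $Cq/A$ cells. Below, $[s_i,m_j]$ denotes the segment joining the two points, in either order.

**Lemma 1.** *For $A\ge1$ and $r>0$,*

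$$\mathbb E\sum_{i,j}P_{ij}\,\mathbf 1\{|s_i-m_j|\ge r,\ [s_i,m_j]\not\subset\mathcal E_A\}\le Cq\sqrt{A/r}. \tag{5}$$

*Proof.* The matrix $P$ is doubly stochastic, so we may assume $r\ge A$. Let $\mu_j$ be the spectral measure of $H$ at $(a_j,b_j)/\sqrt2$. At $z=m_j+\mathrm i y$, the block of $(H-z)^{-1}$ on the plane differs from $(m_j\tau-z)^{-1}$ by at most $\|\Sigma_j(z)\|/y^2$. Taking imaginary parts gives

$$\int\frac{(x-m_j)^2}{(x-m_j)^2+y^2}\,d\mu_j(x)\le\frac{\|\Sigma_j(z)\|}{y}.$$

The masses of $\mu_j$ at $s_i$ and $-s_i$ add up to at least $P_{ij}/2$. Hence

$$\sum_iP_{ij}\mathbf 1\{|s_i-m_j|\ge y\}\le4\|\Sigma_j(m_j+\mathrm i y)\|/y .$$

Put $y(m)=\max(r,\operatorname{dist}(m,\mathcal E_A^c))$. Every pair counted in (5) has $|s_i-m_j|\ge y(m_j)$.

Call $m$ bad if $\|\Sigma_j(m+\mathrm i y(m))\|>\lambda+|N_{jj}|$. The interval of radius $y(m)$ about a bad $m$ lies in $\Omega_j(\lambda)$. Its fivefold dilate lies within distance $7y(m)$ of a point outside $\mathcal E_A$, so it has $\nu$-mass at most $7Ay(m)/q$. By Vitali's lemma, the bad set has $\nu$-mass at most $CA|\Omega_j(\lambda)|/q$.

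The bad set is independent of $m_j$. So each $j$ contributes at most $C(A/\lambda+(\lambda+1)/r)$ to (5). Take $\lambda=\sqrt{Ar}$. ∎

**Proposition 2.** *For $L\ge1$ and $\delta>0$,*

$$\mathbb E\,\#\{i\notin\mathcal D_L:\omega_i\le\delta\}\le Cq(L^2\delta)^{1/4}.$$

*Proof.* We may assume $\varepsilon=(L^2\delta)^{1/4}\le1$. Put $A=L/\varepsilon$ and $r=A/\varepsilon^2$. At most $CLq/A$ indices outside $\mathcal D_L$ have $s_i\in\mathcal E_A$. By Lemma 1, all but an expected $Cq\varepsilon$ of the others put half their weight on indices $j$ with $|s_i-m_j|<r$.

If such an index has $\omega_i\le\delta$, then at least $1/(2\delta)$ of the $m_j$ lie within $r$ of $s_i$. Points with this property meet at most $Cqr\delta$ cells. Those cells hold at most $CqLr\delta=Cq\varepsilon$ indices outside $\mathcal D_L$. ∎

The next proposition is the main step towards (a)⇒(b). It shows that the sampling fluctuations of the signal survive over $\ell$ levels whenever the spacing is much larger than $\ell^{-1/2}$.

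**Proposition 3.** *Let $\ell$ be a sufficiently large power of two, $\ell^{-1/2}\le\varepsilon\le1$ and $t\ge1$. The expected number of $i$ such that $\rho_\ell(i,\Delta)\le\varepsilon$ for some $\Delta\ge t/\sqrt\ell$ is at most $Cq(\varepsilon+\varepsilon^{-2}t^{-1/2})$.*

*Proof.* a) *Reduction to fixed intervals.* If $\rho_\ell(i,\Delta)\le1$, then

$$s_{i+\ell}-s_i\ge\ell\Delta/2,\qquad s_{i+\ell/2}-s_i\le\ell\Delta . \tag{6}$$

Otherwise $\ell/4$ terms of the sum in (2) would each be at least $\ell/4$.

Suppose $\rho_\ell(i,\Delta)\le\varepsilon$. Choose a dyadic interval $I\subset[s_i,s_i+\ell\Delta/2]$ of length $R\in(\ell\Delta/8,\ell\Delta/4]$, and put $\mu=R/\Delta$. Compare the levels with the points $s_i+k\Delta$, and then the Riemann sum with its integral. This gives

$$\Big|\sum_k\varphi(s_k)-\frac\mu R\int\varphi\Big|\le9\,\varepsilon\sqrt\ell\;R\operatorname{Lip}(\varphi) \tag{7}$$

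for every Lipschitz $\varphi$ vanishing outside $I$.

Call a dyadic interval $I\subset[0,\infty)$ *flat* if (7) holds for some $\mu\in[\ell/8,\ell/4]$. A flat interval contains levels, so it arises from at most $\ell+1$ indices $i$. It suffices to bound the expected number of flat intervals with $R\ge t\sqrt\ell/8$ by $C(q/\ell)(\varepsilon+\varepsilon^{-2}t^{-1/2})$.

b) *Flat intervals contain signal.* Identify $I$ affinely with $[0,1]$, and put $I^+=[\frac18,\frac38]$ and $I^-=[\frac58,\frac78]$. Call $I$ *balanced* if each of $I^\pm$ contains between $\ell/100$ and $\ell$ of the $m_j$.

Let $I$ be flat. By (7), $I^\pm$ shrunk by $R/16$ at each end contains at least $\ell/64-C\ell^{3/4}$ levels. Enlarged by the same amount, it contains at most $\ell/2$. Take $A=\sqrt\ell$ and $r=R/16$. Since $P$ is doubly stochastic, $I$ is balanced unless one of the following holds:

- $|I\cap\mathcal E_A|\ge R/16$;
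- the pairs counted in (5) with an endpoint in $I$ have total weight above $\ell/200$.

The expected number of such intervals of length $R$ is at most $Cq/(AR)+C(q/\ell)\sqrt{A/R}$. Summing over $R$ gives $C(q/\ell)t^{-1/2}$.

Call $I$ *regular* if both $q\nu(I^+)$ and $q\nu(I^-)$ lie in $[\ell/1000,10\ell]$. Let $w_I$ be the smaller of these two numbers. A finite binary tree has fewer branch points than leaves, so at most $q/y$ dyadic intervals have $w_I\ge y$. Thus there are at most $Cq/\ell$ regular intervals, and $\sum_I\min(1,w_I)^2\le2q$.

By the binomial tail bounds, an irregular interval is balanced with probability at most $Ce^{-c\ell}\min(1,w_I)^2$. Such intervals contribute $Cqe^{-c\ell}$ in total. It remains to count intervals that are regular, balanced and flat.

c) *The fluctuations survive.* Fix a regular $I$, and let $f(x)=\sin(2\pi x/R)\mathbf 1_I(x)$. Write

$$\sum_if(s_i)=\operatorname{tr}f(H)=\sum_jf(m_j)+X .$$

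If $I$ is flat, the left side is $O(\varepsilon\sqrt\ell)$. Put $J=\{j:m_j\in I^+\cup I^-\}$, and let $\mathcal F$ be generated by $N$, $J$ and $(m_j)_{j\notin J}$. Given $\mathcal F$, the remaining $m_j$ are independent and identically distributed. We show that $X$ is nearly determined by $\mathcal F$.

The variable $X_j=\operatorname{tr}f(H^{(j)})-\sum_{k\ne j}f(m_k)$ does not involve $m_j$, and

$$X-X_j=-\int f'(y)\,\zeta_j(y)\,dy .$$

Here $\zeta_j(y)$ is the number of eigenvalues of $H$ below $y$, minus the same number for $H^{(j)}\oplus m_j\tau$. Inertia is additive under Schur complements. So $\zeta_j(y)$ is also the difference between the numbers of negative eigenvalues of $m_j\tau-y-\Sigma_j(y)$ and of $m_j\tau-y$. Hence $|\zeta_j|\le2$, and $\zeta_j(y)=0$ when $y\ge0$ and $\|\Sigma_j(y)\|<|m_j-y|$. With $\lambda=\sqrt\ell$, it follows that

$$|X-X_j|\le C\min\Big(1,\frac{\lambda+|N_{jj}|+|I\cap\Omega_j(\lambda)|}{R}\Big).$$

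The right side is independent of $m_j$, and $\mathbb P(j\in J)\le20\ell/q$. The Efron–Stein inequality [12] therefore gives

$$\mathbb E\operatorname{Var}(X\mid\mathcal F)\le\sum_j\mathbb E\,\mathbf 1_{j\in J}(X-X_j)^2\le\frac{C\ell}{qR}\sum_j\big(\lambda+\mathbb E|I\cap\Omega_j(\lambda)|\big).$$

By (4), the sum over regular intervals of length $R$ is at most $Cq\sqrt\ell/R$. The sum over all lengths is at most $Cq/t$. By Chebyshev's inequality, the expected number of regular intervals with $|X-\mathbb E(X\mid\mathcal F)|>\varepsilon\sqrt\ell$ is at most $Cq/(t\varepsilon^2\ell)$.

For any other regular interval, flatness confines $\sum_{j\in J}f(m_j)$ to an $\mathcal F$-measurable interval of length $C\varepsilon\sqrt\ell$. The summands are bounded, and regularity gives them variance at least $c$. Balance gives $|J|\ge\ell/100$. On that event, the Berry–Esseen theorem bounds the conditional probability of the confinement by $C\varepsilon$. Summing over the $Cq/\ell$ regular intervals completes the proof. ∎

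**Case 2) Crowded levels.**

Now condition on $M'=M+N'$, so that $Y=M'+Z$ with $M'$ fixed and arbitrary.

A *log-concave gas* is a random configuration $x_1<\dots<x_K$ in an open interval, with density proportional to $e^{-\beta\mathcal H}$, where

$$\mathcal H(x)=\sum_iV(x_i)-\sum_{i<j}\log(x_j-x_i).$$

The potential $V$ is convex and $C^1$, and tends to $+\infty$ at both ends of the interval. The Gaussian ensembles are examples.

Divide the indices into consecutive blocks $B$ of size $K\ge2$, and write $s_B$ for the levels in a block.

**Proposition 4.** *Let $L\ge1$.*

*(i) $\mathbb E\sum_{i\in\mathcal D_L}\omega_i^2\le CqL^{-1/18}$.*

*(ii) Suppose $G:\mathbb R^K\to[0,1]$ has mean at most $\varepsilon$ under every log-concave gas. Then, counting an incomplete last block with $G=1$,*

$$\mathbb E\sum_{B\cap\mathcal D_L\ne\emptyset}K\,G(s_B)\le q\,(\varepsilon+CK^2L^{-1/6}).$$

*Proof.* a) *Flattening a block.* Give each pair $(u_i,v_i)$ a uniform common phase. By the Jacobian of the SVD [13], the joint density of levels and singular vectors, relative to Lebesgue and Haar measure, is proportional to

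$$\mathcal J(s)\exp\Big(-\tfrac12|s|^2+\sum_is_i\,\mathrm{Re}\,u_i^\dagger M'v_i\Big),\qquad \mathcal J=\prod_{i<j}(s_j^2-s_i^2)^\beta\prod_is_i^{\alpha}, \tag{8}$$

where $\alpha=\beta(p-q+1)-1\ge0$.

Let $\Psi(s)$ be the logarithm of the Haar average of $\exp\sum_is_i\,\mathrm{Re}\,u_i^\dagger M'v_i$. It is convex and symmetric on $\mathbb R^q$. Consequently $\xi_i=\partial_i\Psi(s)$ is nondecreasing in $i$. Let $\bar s$ be obtained from $s$ by replacing the levels in $B$ by their mean. Convexity and symmetry give

$$0\le\Psi(s)-\Psi(\bar s)\le(s-\bar s)\cdot\xi .$$

Define

$$D_B=(s-\bar s)\cdot\xi+\beta\sum_{i<j\in B}\log\frac{s_i+s_j}{2\sqrt{s_is_j}}, \tag{9}$$

and set $D_B=\infty$ for the first and last blocks. For any other block, let $\tilde D_B\in[0,D_B]$ be the same expression with $\Psi(s)-\Psi(\bar s)$ as its first term.

Fix the levels outside $B$. Then $e^{\Psi(\bar s)}$ is a positive mixture of functions $\exp(h\sum_{i\in B}s_i)$. So the density of $s_B$, multiplied by $e^{-\tilde D_B}$, is a mixture of gases with one-point weights

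$$x^{\alpha+\beta(K-1)/2}\,e^{-x^2/2+hx}\prod_{j\notin B}|x^2-s_j^2|^\beta .$$

These weights are log-concave between the two neighbours of the block and vanish at both. The mixture has mass at most one. Hence $\mathbb E[e^{-D_B}G(s_B)]\le\varepsilon$. Moreover $G\le e^{-D_B}G+\min(1,\sqrt{D_B})$.

Next compare the conditional laws of the singular vectors that (8) gives at $s$ and at $\bar s$. Their relative entropy is $(s-\bar s)\cdot\xi-\Psi(s)+\Psi(\bar s)\le D_B$. The law at $\bar s$ is invariant under a common rotation of $(u_i)_{i\in B}$ and $(v_i)_{i\in B}$. Under it, $v_i$ is uniform on the unit sphere of the span of $(v_k)_{k\in B}$. If $\Pi$ projects onto this span, then $\sum_jP_{ij}^2$ has conditional mean at most $3K^{-2}\sum_j|\Pi b_j|^4\le3/K$. Pinsker's inequality gives

$$\mathbb E[\omega_i^2\mid s]\le3/K+\min(1,\sqrt{D_B})\qquad(i\in B).$$

Both assertions will therefore follow, with $K=\lceil L^{1/18}\rceil+1$ for (i), from

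$$\mathbb E\sum_{B\cap\mathcal D_L\ne\emptyset}K\min(1,\sqrt{D_B})\le CqK^2L^{-1/6}. \tag{10}$$

b) *Integration by parts.* Consider a cell with centre $x\ge3$. Put $t_i=s_i-x$ and

$$S_x=\sum_i\frac1{1+t_i^2}+\frac{p-q}{1+x^2},\qquad \mathcal C_x=\sum_{i<j\text{ in the cell}}(s_j-s_i)(\xi_j-\xi_i).$$

Let $\chi$ equal $1$ on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. Define

$$f(t)=\chi(t)\sum_j\chi(t_j)(t-t_j),\qquad X_i=f(t_i)/S_x^2 .$$

Then $\sum_iX_i=0$, and monotonicity of $\xi$ gives $X\cdot\xi\ge\mathcal C_x/S_x^2$. The field $X$ is bounded and Lipschitz. The density vanishes where levels collide, and $X_1=0$ near $s_1=0$. So there are no boundary terms in

$$\mathbb E\,X\cdot\xi=\mathbb E\,[X\cdot s-\operatorname{div}X-X\cdot\nabla\log\mathcal J].$$

The field vanishes unless $S_x\ge1/5$. At most $10S_x$ levels have $|t_i|\le3$, and $|f|+|f'|\le CS_x$. Thus $X\cdot s=\sum_iX_it_i$ and $\operatorname{div}X$ are both $O(S_x)$. In the last term, the pairs with $|t_i|,|t_j|\le3$ contribute $\beta\sum_{i<j}(X_i-X_j)/(t_i-t_j)=O(S_x)$.

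The rest of that term comes from charges at points $x+y$ with $|y|\ge3$. These are the distant levels, all the images $-s_j$, and a charge $\alpha-\beta/2$ at the origin. Since $\sum_iX_i=0$, a unit charge contributes

$$\sum_i\frac{X_i}{t_i-y}=\sum_i\frac{X_it_i}{y(t_i-y)}=O(y^{-2}).$$

The total is again $O(S_x)$. As $\sum_xS_x\le Cq$, we obtain

$$\mathbb E\sum_x\mathcal C_x/S_x^2\le Cq. \tag{11}$$

c) *Proof of (10).* We may assume $L\le q$. Put $A=L^{1/6}$. At most $q/L$ cells are involved, so blocks straddling their ends cost $CKq/L$.

The expected number of levels below $3$ is at most $C\sqrt q$. To see this, delete $k=\lceil\sqrt q\rceil+1$ columns. The squared distance of each remaining column from the span of the others stochastically dominates $\chi^2_{k+1}$. The inverse squares of these distances sum to the same value as the inverse squares of the singular values. That sum therefore has mean at most $q/(k-1)$, and interlacing gives the claim.

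Cells whose number $m$ of levels satisfies $S_x>Am$ hold at most $Cq/A$ levels in total.

In any other cell, set aside the lowest and the highest $h=\lceil m/A\rceil$ levels, together with the blocks meeting them. For a remaining block, let $w_B$ and $o_B$ be the ranges of $s$ and $\xi$ on it. Then $D_B\le Kw_Bo_B+K^2w_B^2$ and $\sum w_B\le1$. The $h^2$ pairs formed from the two extreme groups give

$$\Big(\sum w_B\Big)\Big(\sum o_B\Big)\le\mathcal C_x/h^2 .$$

Since $h\ge S_x/A^2$, the cell contributes at most $2m/A+CK^2(1+A^2\sqrt{\mathcal C_x}/S_x)$ to (10). By Cauchy–Schwarz and (11), the expected total is at most $Cq(A^{-1}+K^2A^2L^{-1/2})$. This proves (10). ∎

We now need estimates that hold uniformly over log-concave gases. Let $\gamma$ minimize $\mathcal H$. Then

$$h_i:=V'(\gamma_i)=\sum_{j\ne i}\frac1{\gamma_i-\gamma_j}$$

is nondecreasing in $i$. Put $d_i=\gamma_{i+1}-\gamma_i$, $\psi(r)=r+r^{-1}-2$, and

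$$r_{ij}=\frac{x_j-x_i}{\gamma_j-\gamma_i},\qquad c_{ij}=\frac1{(\gamma_{j+1}-\gamma_{i+1})(\gamma_j-\gamma_i)} .$$

**Lemma 5.** *For every log-concave gas,*

$$\sum_id_i(h_{i+1}-h_i)+\sum_{i<j}c_{ij}(d_i-d_j)^2\le8(1+\log K), \tag{12}$$

$$\mathbb E\sum_{i<j}\psi(r_{ij})+\mathbb E\sum_i(x_i-\gamma_i)(V'(x_i)-h_i)\le K. \tag{13}$$

*All summands are nonnegative.*

*Proof.* Subtracting the formulas for $h_{i+1}$ and $h_i$ gives

$$h_{i+1}-h_i=\sum_{j\ne i}c_{ij}(d_j-d_i)+\frac1{\gamma_{i+1}-\gamma_1}+\frac1{\gamma_K-\gamma_i}.$$

So the left side of (12) equals $T+T'$. Here $T=\sum_it_i$ with $t_i=d_i/(\gamma_{i+1}-\gamma_1)$, and $T'$ is the same sum for the reflected gas. We may assume $T\ge T'$. For $j<i$ we have $c_{ij}\ge(\gamma_{i+1}-\gamma_1)^{-2}$. Expanding the squares and applying Cauchy–Schwarz,

$$2T\ge\sum_{j<i}c_{ij}(d_i-d_j)^2\ge\sum_i(it_i^2-2t_i)\ge\frac{T^2}{1+\log K}-2T.$$

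This proves (12).

The left side of (13) is $\mathbb E\,(x-\gamma)\cdot(\nabla\mathcal H(x)-\nabla\mathcal H(\gamma))$. Integration by parts along rays from $\gamma$ shows that it equals $K/\beta$. ∎

Put $e_k=K^{-1}\mathbb E\sum_i\psi(r_{i,i+k})$, so that $\sum_ke_k\le1$. We claim that every log-concave gas with $K\ge n^6$ satisfies

$$K^{-1}\,\mathbb E\sum_{i\le K-n}Q_n(i)\le C(\log n)^{-1/2}. \tag{14}$$

Indeed, the term $j=i+1$ in (12) equals $\psi(d_{i+1}/d_i)\ge\log^2(d_{i+1}/d_i)$. So all but $Cn^5\log K$ indices $i$ have $|(\gamma_{i+k}-\gamma_i)/d_i-k|\le1$ for all $k\le n$. For these indices take $\Delta=d_i$ in (2), and use $|r-1|\le\sqrt{\psi(r)}+\psi(r)$. Their contribution to the mean of $\rho_\ell$ is at most

$$2\Big(\ell^{-1}\sum_{k\le\ell}ke_k\Big)^{1/2}+3\ell^{-1/2}.$$

The sum of $\ell^{-1}\sum_{k\le\ell}ke_k$ over all powers of two is at most $2$. Averaging over $\ell$ with Cauchy–Schwarz gives (14).

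*Proof of Theorem 2.* We may assume $n$ is large. Put $\varepsilon=(\log n)^{-1/4}$.

If $i$ is labelled noise, then at half or more of the scales $\ell$ there is a $\Delta$ with $\rho_\ell(i,\Delta)\le3\varepsilon$. So it suffices to count, at each single scale, the indices with this property and with $\omega_i\ge n^{-c_0}$. Those with $\Delta\ge\ell^{-1/4}$ number at most $Cq\varepsilon$ in expectation, by Proposition 3.

For the others, (6) gives $s_{i+\ell/2}-s_i\le\ell^{3/4}$. Choosing greedily from the left, we can cover their levels by at most $2q/\ell$ intervals of length $\ell^{3/4}$. These meet at most $Cq\ell^{-1/4}$ cells. So with $L=\ell^{1/8}$, all but $Cq\ell^{-1/8}$ of the indices lie in $\mathcal D_L$. By Proposition 4(i), the expected number in $\mathcal D_L$ with $\omega_i\ge n^{-c_0}$ is at most $Cqn^{2c_0-1/288}$. This bounds the first term of (3).

For the second term take $K=n^6$ and $L=n^{78}$. By Proposition 2, the expected number of $i\notin\mathcal D_L$ with $\omega_i\le n^{-1/c_0}$ is at most $Cq/n$. Let $G$ be the fraction of indices in a block that are labelled signal or are among its last $n$. By (14) and Markov's inequality, $G$ has mean at most $C\varepsilon$ under every log-concave gas. Proposition 4(ii) then bounds the expected number of signal labels in $\mathcal D_L$ by $Cq(\varepsilon+1/n)$. ∎

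For Theorem 1 we also need the limiting spacing law. Write $\bar F$ for the mean of $F_i$ over a configuration.

**Proposition 6.** *For every spacing statistic $F$, the limit $\langle F\rangle_\beta$ exists, and $\mathbb E|\bar F-\langle F\rangle_\beta|\to0$ as $K\to\infty$, uniformly over log-concave gases.*

Conditioning on the exterior of a block is the method of [14], which treats a fixed analytic potential. Convexity in the gaps drives the uniqueness theorem of [15], and finite-volume conditional laws are compared directly in [16]. We need uniformity in $V$, so we give a full argument.

*Proof.* a) *Concentration.* We follow Maurey [17]. Let $x,x'$ have gaps $g_i,g_i'$, and put $\theta_i=\log(g_i/g_i')$. Keeping only the nearest-neighbour terms,

$$\mathcal H(x)+\mathcal H(x')-2\mathcal H\Big(\frac{x+x'}2\Big)\ge2\sum_i\log\cosh\frac{\theta_i}2\ge c\sum_i\min(1,\theta_i^2)\ge cK|\bar F(x)-\bar F(x')|^2 .$$

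By the Prékopa–Leindler inequality, two sets on which the values of $\bar F$ are $\varepsilon$ apart have probabilities whose product is at most $e^{-c\varepsilon^2K}$. Thus

$$\mathbb P(|\bar F-\operatorname{median}\bar F|\ge\varepsilon)\le4e^{-c\varepsilon^2K}. \tag{15}$$

It remains to show that any two large gases give nearly the same value of $\mathbb E\bar F$.

b) *The minimizer is locally a lattice.* Choose an index $i$ uniformly, independently of $x$. Below, $o(1)$ means convergence to zero in probability as $K\to\infty$, uniformly in $V$, with the other parameters fixed. Put

$$\bar\gamma_j=\frac{\gamma_{i+j}-\gamma_i}{d_i},\qquad y_j=\frac{x_{i+j}-x_i}{d_i}=r_{i,i+j}\,\bar\gamma_j .$$

By (12), for fixed $j$ and $R\ge2$,

$$\frac{d_{i+j}}{d_i}=1+o(1),\qquad d_i(h_{i+j}-h_i)=o(1),\qquad\sum_{|k|>R}\bar\gamma_k^{-2}\le\frac CR+o(1). \tag{16}$$

For the last bound, note that for $k\ge i+2$,

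$$\frac{d_i^2}{(\gamma_{k+1}-\gamma_i)^2}\le c_{ik}(d_i-d_k)^2+2d_i\Big(\frac1{\gamma_k-\gamma_{i+1}}-\frac1{\gamma_{k+1}-\gamma_{i+1}}\Big).$$

The first terms sum to $o(1)$ by (12), and the second terms telescope. Reflection handles the left tail.

We also have $d_i(V'(x_i)-h_i)=o(1)$. If $x_i\in[\gamma_{i-R},\gamma_{i+R}]$, this follows from (16) and monotonicity of $V'$. Otherwise its modulus is at most $(1+o(1))R^{-1}(x_i-\gamma_i)(V'(x_i)-h_i)$, which is small for large $R$ by (13). The same holds at $i+n$, for fixed $n$. By monotonicity, $d_i(V'-h_i)=o(1)$ uniformly on $[x_i,x_{i+n}]$.

c) *The exterior force.* For $0<t<y_n$ let

$$\Phi(t)=\sum_{j\notin[0,n]}\frac1{t-y_j}-d_iV'(x_i+d_it)=\sum_{j\notin[0,n]}\frac1{t-y_j}+\sum_{j\ne0}\frac1{\bar\gamma_j}+o(1).$$

Let $A\ge1$. By (13), with probability at least $1-C/A$ both $\sum_k\psi(r_{ik})$ and $\sum_k\psi(r_{i+n,k})$ are at most $A$. On this event all these ratios lie between $1/(3A)$ and $3A$, and each family satisfies $\sum(1-1/r)^2\le3A^2$.

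For $R$ large, the terms with $|j|>R$ contribute at most

$$\sum_{|j|>R}\Big(\frac{|1-1/r_{i,i+j}|}{|\bar\gamma_j|}+\frac{t}{|y_j|\,|y_j-t|}\Big)\le C(A,n)R^{-1/2}+o(1).$$

Also $\sum_{0<|j|\le R}1/\bar\gamma_j=o(1)$. For the remaining terms we use the following bound, valid for any positive $r_k$:

$$\Big|\sum_{k=1}^R\frac1{t+kr_k}-\log\frac{t+R}t\Big|\le\sum_{k=1}^R\frac{|1-1/r_k|}{t+k}+\log\Big(1+\frac1t\Big)\le\frac{1+\big(\sum_k(1-1/r_k)^2\big)^{1/2}}{\sqrt t}.$$

Apply it at both ends of $(0,y_n)$, using (16), and take $R$ large. With probability at least $1-C/A-o(1)$, we obtain

$$\Big|\Phi(t)-\log\frac{y_n-t}t\Big|\le CA\big(t^{-1/2}+(y_n-t)^{-1/2}\big)\qquad(0<t<y_n). \tag{17}$$

d) *Comparison.* Put $z_j=ny_j/y_n$ and

$$\Theta(z)=\sum_{j=1}^{n-1}\Big(|\sqrt{z_j}-\sqrt j|+|\sqrt{n-z_j}-\sqrt{n-j}|\Big).$$

Given two gases, let $e_k$ now be the sum of their two sequences, and put $\delta_n=ne_n+n^{-1}\sum_{k\le n}ke_k$. Then $\sum_n\delta_n/n\le6$. So for any $\delta>0$ and $n_0$, some $n\ge n_0$ has $\delta_n\le\delta$, with $n$ bounded in terms of $\delta$ and $n_0$ alone.

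By (16), $y_n/n=(1+o(1))r_{i,i+n}$ and $z_j/j=(1+o(1))r_{i,i+j}/r_{i,i+n}$. A similar formula holds from the right end. Moreover $|\sqrt r-1|\le\sqrt{\psi(r)}$ and $\sum_{j\le n}\sqrt{je_j}\le n\sqrt\delta$. Given $\zeta>0$, Markov's inequality thus lets us choose $\delta$ so that, in both gases,

$$\Theta(z)\le\zeta n\quad\text{and}\quad|y_n/n-1|\le n^{-1/2} \tag{18}$$

with probability at least $1-\zeta-o(1)$.

Condition on the *exterior*, meaning $i$ and all points other than $x_{i+1},\dots,x_{i+n-1}$. Call it good if (17) holds and (18) has conditional probability at least $3/4$. It is good with probability at least $1-C/A-4\zeta-o(1)$.

Given a good exterior, $(z_1,\dots,z_{n-1})$ is a log-concave gas. Its density is proportional to $\pi_n(z)\exp\sum_jU(z_j)$, where $\pi_n$ depends only on $n$ and $\beta$, and

$$|U'(z)|\le CA\big(z^{-1/2}+(n-z)^{-1/2}\big).$$

This follows from (17), since rescaling adds only the term $\beta(y_n/n-1)\log((n-z)/z)$, which obeys the same bound. In particular $|\sum_j(U(z_j)-U(j))|\le CA\,\Theta(z)$.

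Take any two good exteriors. Their conditional laws, further conditioned on $\Theta\le\zeta n$, have density ratio at most $e^{CA\zeta n}$. By (15), under the second law $\bar F$ is at distance $\varepsilon$ or more from its median under the first with probability at most

$$\tfrac14+Ce^{CA\zeta n-c\varepsilon^2n}.$$

Choose $A=1/\varepsilon$, then $\zeta$ a small multiple of $\varepsilon^3$, then $n_0$ large. The bound is then below $1/2$, so the two medians differ by at most $\varepsilon$. By (15), the conditional means differ by at most $2\varepsilon$.

Averaging over the exterior recovers $\mathbb E\bar F$ up to $O(1/n)+o(1)$. So the two gases have means within $C\varepsilon+o(1)$ of each other. ∎

*Proof of Theorem 1.* Condition (c) is equivalent to

$$|\mathcal I\setminus\mathcal D_L|/q\to0\ \text{ in probability, for every integer }L. \tag{19}$$

In one direction, $\sum_{i\in\mathcal D_L}\min(1,g_i)\le2q/L$. In the other, $i\notin\mathcal D_L$ forces $s_{i+L}-s_{i-L}\ge1$ whenever both levels exist. Propositions 2 and 4(i) show that (19) is also equivalent to (b).

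Assume (19), and normalize $|F|\le1$. For a complete block, $\sum_{i\in B}F_i=K\bar F(s_B)+O(1)$. Apply Proposition 4(ii) with $G=|\bar F-\langle F\rangle_\beta|/2$. Let $q\to\infty$, then $L\to\infty$, and finally $K\to\infty$ using Proposition 6. This gives (a).

Assume (a). The function $Q_n$ is a spacing statistic. Indeed it is scale invariant, and it is Lipschitz in the logarithmic ratios because $\rho_\ell(i,\Delta)\le1$ bounds every $(s_{i+k}-s_i)/\Delta$ with $k\le\ell$. By (14), $\langle Q_n\rangle_\beta\le C(\log n)^{-1/2}$. So asymptotically at most a fraction $C(\log n)^{-1/4}$ of $\mathcal I$ is labelled signal. Theorem 2 then gives

$$\limsup_{q\to\infty}\;\mathbb E\,\frac1q\sum_{i\in\mathcal I}\omega_i\le n^{-c_0}+C(\log n)^{-1/4}.$$

Letting $n\to\infty$ proves (b). ∎

As an illustration, let the $m_j$ be uniform on $[0,\theta\sigma q]$, with any noise satisfying (N). If $\theta\to0$, Mirsky's inequality and $\mathbb E\|N\|_F^2\le C\sigma^2q^2$ place all but $o(q)$ levels in an interval of length $o(\sigma q)$. So (c) holds for the whole spectrum. If $\theta$ stays bounded below, then $\mathcal E_A$ is empty for some fixed $A$. By Lemma 1, most $m_j$ have a level within $O(\sigma)$ of them, so a positive multiple of $q$ cells are occupied and (c) fails. The spacing statistics therefore tend to the Wigner–Dyson law exactly when $\theta\to0$. They fail to do so at every fixed $\theta>0$, however small.

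The results have three limits. They concern individual vectors: a strong but degenerate signal has a recoverable subspace, yet its modes have Wigner–Dyson spacings, because the noise chooses the basis inside that subspace. They count fractions of the spectrum, so they say nothing about a signal of rank $o(q)$. Finally, Theorem 2 makes no claim for overlaps between $n^{-1/c_0}$ and $n^{-c_0}$, and its constants are too crude for practical use.
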